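\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gbs}{\mathrm{GBS}}
\newcommand{\ir}{\mathrm{B2IR}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]

\title{Simpler Proofs for Incentivized Collaboration in Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A protocol for collaborative active learning is \emph{individually rational} (IR) if no agent expects to query more labels in it than she would alone. Cohen and Shao proved that the standard greedy algorithm is far from IR: a partner can raise an agent's label complexity from $O(1)$ to $\Omega(n)$. We give a simpler proof, which follows a single target hypothesis and rests on the inequalities $2^{\ell}<2^{\ell+1}-1<2^{\ell+1}$. It also sharpens the bounds: an agent with $n$ points makes at most $3$ queries in expectation alone, and at least $n-1$ with a partner who owns one point. We include short proofs of their three positive theorems as well, on optimal algorithms and on converting any baseline to an IR or strictly IR protocol.
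\end{abstract}

\section{Introduction}

In pool-based active learning, a learner queries the labels of a few well-chosen points and deduces the labels of the rest. When the pool is divided among several agents, one agent's answers can spare another some queries. But a protocol that keeps the total low may place so much of the work on one participant that she prefers to leave.

\citet{CS24} formalized this concern and proved four theorems about it. An optimal algorithm never charges an agent more than she would pay alone. The greedy algorithm, the usual tractable substitute, can charge her far more. Any algorithm can be repaired so that nobody loses. Finally, under a mild assumption, it can be repaired so that everybody gains.

The theorem about the greedy algorithm is the reason a repair is needed, and it is the only one of the four with a long proof. It is our main subject. The following example contains the idea of our proof.

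\begin{example}\label{ex:grid}
The grid in Figure~\ref{fig:grid} has at most one marked cell. Almost certainly it has none, and the remaining probability is divided among the cells in proportion to the numbers shown. A query asks whether a given row or column contains the mark. Agent 2 owns the query $c_3$, and agent 1 owns $r_1,r_2,c_1,c_2$. Suppose there is no mark. Then the greedy algorithm keeps erasing the heaviest row or column available to it.

Alone, agent 1 erases the two rows, since $15>8$, and is done. In the collaboration, the algorithm erases $c_3$ since $16>15$, then $c_2$ since $8>7$, then $c_1$ since $4>3$, and it still needs both rows. Agent 1 has queried every point she owns.
\end{example}

\begin{figure}[h]
\centering
\begin{tabular}{r|c|c|c|c|}
\multicolumn{1}{r}{} & \multicolumn{1}{c}{$c_3$} & \multicolumn{1}{c}{$c_2$} & \multicolumn{1}{c}{$c_1$} & \multicolumn{1}{c}{}\\ \cline{2-5}
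$r_1$ & \textbf{8} & 4 & 2 & 1\\ \cline{2-5}
$r_2$ & \textbf{8} & 4 & 2 & 1\\ \cline{2-5}
\end{tabular}
\caption{The instance for $n=4$. Agent 2 owns the bold column. The lightest column has no query.}
\label{fig:grid}
\end{figure}

\textbf{The Role of the Prior.}
An agent with $n$ points never makes more than $n$ greedy queries. If one hypothesis has probability $1-1/n$, all the others together contribute at most $1$ to her expected cost. They steer the greedy choices, but we never have to work out what happens when one of them is the target.

\textbf{Contributions and Organization.}
Section~\ref{sec:model} recalls the model. Our Theorems~\ref{thm:opt}--\ref{thm:sir} correspond to Theorems 1--4 in the arXiv version of \citet{CS24}. Their proofs, in the appendix, use no outside results.

Our main contribution is the proof of Theorem~\ref{thm:greedy} (Section~\ref{sec:greedy} and Appendix~\ref{app:greedy}). The original proof uses $3n+1$ hypotheses and a prior defined by five cases. It includes a separate family of hypotheses that diverts the lone agent from the bad sequence of queries, and it bounds her cost by going through all branches of her query tree and summing a series. Our proof needs no separate family, no case analysis of the tree, and no series for the expected cost. It also raises the lower bound from about $n/4$ to $n-1$, out of a possible $n$.

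The other three theorems already had short proofs, and our savings there are modest. In Section~\ref{sec:ir} we obtain Theorems~\ref{thm:opt} and~\ref{thm:ir} from one inequality, which removes the argument by contradiction and the reduction to deterministic algorithms. In Section~\ref{sec:sir} we obtain the strict gain in Theorem~\ref{thm:sir} from a short induction. The protocols in these theorems, and the idea of feeding known labels to a simulated algorithm, are due to Cohen and Shao.

\paragraph{Related Work.}
The closest work is \citet{CS24}, which contains the only earlier proof of Theorem~\ref{thm:greedy} that we know. Their construction draws on \citet{Das04}, who used a geometrically decaying prior to show that the greedy algorithm can need linearly many queries where a constant number suffices. Our grid is a variant of that example. What we add is the observation that withholding the heaviest column makes the greedy algorithm itself find the short solution, so the same grid gives both bounds.

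\paragraph{Decision trees and set cover}
Two rows crossed by columns of doubling weight form a textbook bad case for greedy set cover, in the tradition of \citet{Joh74}. Encoding set cover by the path to one heavy hypothesis is a known device in hardness proofs for decision trees \citep{CPR07,CLS13}. \citet{LLM19} relate the greedy choices on such a path to greedy set cover in order to prove upper bounds. We borrow this point of view.

\paragraph{Incentives in collaborative learning}
Individual rationality has also been studied for active learning with Gaussian processes \citep{Xu23} and for mean estimation \citep{CCZK25}. \citet{EP19} consider active learning from a respondent who may answer strategically. These works use different models and do not concern the label complexity studied here.

\section{Preliminaries and Model}\label{sec:model}

We use the model of \citet{CS24}. There are $k$ agents. Agent $i$ owns a finite set $X_i$ of points, and these sets may overlap. Write $\bX=\{X_1,\ldots,X_k\}$, $X=\bigcup_i X_i$, $m=|X|$ and $X_{-i}=\bigcup_{j\ne i}X_j$. A target is drawn from a known prior $\pi$ with full support on a set $\hH\subseteq\{0,1\}^X$ of hypotheses.

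\textbf{Query algorithms.}
An algorithm $\cA$, possibly randomized, receives $\pi$ and the sets of the participating agents. In each step it asks a participant to query one of her points and sees the target's label there. It must determine the labels of all the participants' points. As in \citet{CS24}, a baseline algorithm is understood never to repeat a query. Once its coins are fixed, it is a finite binary \emph{query tree}.

\begin{definition}[Label complexity]
$Q_i(\cA,\pi,\bX)$ is the expected number of queries made by agent $i$, over the target and the coins of $\cA$. The total is $Q(\cA,\pi,\bX)=\sum_iQ_i(\cA,\pi,\bX)$, and its minimum over $\cA$ is $Q^*(\pi,\bX)$. An algorithm that attains this minimum on every input is optimal.
\end{definition}

\textbf{Rational agents.}
An agent who stays out of the collaboration runs a baseline algorithm on her own set.

\begin{definition}[Individual rationality]
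An algorithm $\cA'$ is IR with respect to the baseline $\cA$ if $Q_i(\cA',\pi,\bX)\le Q(\cA,\pi,\{X_i\})$ for every $i$. It is strictly IR (SIR) if all these inequalities are strict.
\end{definition}

\textbf{Running times.}
Let $T_{\cA,0}$ bound the time of one step of $\cA$. Let $T_{\cA,Q}$ bound the time to compute one agent's label complexity under $\cA$, for any set of participants. This computation is normally done by simulation, so we take $T_{\cA,Q}$ to be at least the time of one run.

\section{Short Proofs for IR Collaborative Algorithms}\label{sec:ir}

We treat optimal algorithms in Section~\ref{sec:opt}, the greedy algorithm in Section~\ref{sec:greedy}, and arbitrary baselines in Section~\ref{sec:scheme}.

\subsection{Optimal Algorithms Overcharge No Agent}\label{sec:opt}

For a baseline $\cA$, denote the costs of agent $i$ inside and outside the collaboration by
\[
a_i=Q_i(\cA,\pi,\bX),\qquad b_i=Q(\cA,\pi,\{X_i\}).
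\]
Cohen and Shao's protocol $\ir(\cA)$ has two steps.
\begin{enumerate}
\item Each agent in $S=\{i: a_i>b_i\}$ learns her labels by running $\cA$ alone.
\item The agents run $\cA$ on $(\pi,\bX)$ from the beginning, with fresh coins. Queries assigned to agents in $S$ are answered from the labels found in step 1.
\end{enumerate}

\begin{lemma}\label{lem:min}
For every $i$, we have $Q_i(\ir(\cA),\pi,\bX)\le\min(a_i,b_i)$.
\end{lemma}

An optimal total cannot be lowered, so for an optimal algorithm each of these minima must equal $a_i$. This gives the first theorem. Appendix~\ref{app:opt} has both proofs.

\begin{theorem}\label{thm:opt}
Every optimal algorithm $\OPT$ satisfies $Q_i(\OPT,\pi,\bX)\le Q^*(\pi,\{X_i\})$ for all $i$. In particular, it is IR with respect to every baseline.
\end{theorem}

\subsection{The Greedy Algorithm Can Make an Agent Query Everything}\label{sec:greedy}

Let $V$ be the set of hypotheses consistent with the answers so far. The greedy algorithm, or generalized binary search (GBS) \citep{KPB99,Das04}, queries a participant's point $x$ that maximizes the \emph{score}
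\[
\min\bigl(\pi(\{h\in V:h(x)=0\}),\ \pi(\{h\in V:h(x)=1\})\bigr).
\]
A point has score zero exactly when its label is determined, so GBS never repeats a query.

\begin{theorem}\label{thm:greedy}
For every $n\ge2$ and $\delta\in(0,1/2]$, there is an instance $(X_1,X_2,\pi)$ with $|X_1|=n$ and $|X_2|=1$ such that, however ties are broken,
\[
Q_1(\gbs,\pi,\{X_1,X_2\})\ge(1-\delta)n
\qquad\text{and}\qquad
Q(\gbs,\pi,\{X_1\})\le 2+\delta n .
\]
For $\delta=1/n$, these bounds are $n-1=\Omega(n)$ and $3=O(1)$.
\end{theorem}

The instance is Example~\ref{ex:grid} with $n$ columns. A row is lighter than the heaviest column and heavier than all the other columns. Without the heaviest column, GBS therefore takes the two rows. With it, GBS erases that column and faces the same grid with one column fewer. The full proof is in Appendix~\ref{app:greedy}.

\subsection{Making Any Baseline IR}\label{sec:scheme}

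Lemma~\ref{lem:min} also repairs this failure. The bound by $b_i$ is individual rationality, and the bound by $a_i$ controls the total. See Appendix~\ref{app:ir}.

\begin{theorem}\label{thm:ir}
For every baseline $\cA$, the protocol $\ir(\cA)$ is IR with respect to $\cA$, runs in time $O(kT_{\cA,Q}+mT_{\cA,0})$, and satisfies $Q(\ir(\cA),\pi,\bX)\le Q(\cA,\pi,\bX)$.
\end{theorem}

\section{A Short Proof for SIR Algorithms}\label{sec:sir}

For a strict gain, we need the other agents' labels to carry some information. The following is Assumption 2 of \citet{CS24}.

\begin{assumption}\label{asp}
For each $i$ there is an $h\in\hH$ such that the set $F=\{g\in\hH: g=h\text{ on }X_{-i}\}$ realizes fewer labelings of $X_i$ than $\hH$ does.
\end{assumption}

Their protocol occasionally lets one agent go last. Let $\cO_i$ first run $\ir(\cA)$ on the agents other than $i$, and then run $\cA$ on $(\pi,\{X_i\})$. In the second phase, a query is answered for free if all hypotheses consistent with the labels known so far agree on it. Given $\varepsilon>0$, put $p=\min(1,\varepsilon/m)$. With probability $p$, the protocol $\cA''_\varepsilon$ runs $\cO_i$ for a uniformly random $i$. Otherwise it runs $\ir(\cA)$.

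\begin{theorem}\label{thm:sir}
Under Assumption~\ref{asp}, for every baseline $\cA$ and every $\varepsilon>0$, the protocol $\cA''_\varepsilon$ is SIR with respect to $\cA$, and
\[
Q(\cA''_\varepsilon,\pi,\bX)\le Q(\ir(\cA),\pi,\bX)+\varepsilon .
\]
Its running time is $O(T_{\ir(\cA)}+m(|\hH|+T_{\cA,0}))$, where $T_{\ir(\cA)}$ bounds the running time of $\ir(\cA)$ on any set of participants.
\end{theorem}

If the last agent never received a free answer, then $F$ would reach every leaf of her query tree, which the assumption forbids. Appendix~\ref{app:sir} gives the details.

To specialize to GBS, let $\pi_{\min}=\min_{h\in\hH}\pi(h)$. Theorem 3 of \citet{Das04} states that
\begin{equation}\label{eq:das}
Q(\gbs,\pi,\bX)\le4Q^*(\pi,\bX)\ln(1/\pi_{\min}).
\end{equation}
The GBS tree has at most $m$ levels of queries. A node with consistent set $V$ takes time $O(m|V|)$ to process, and these sets are disjoint within a level. Hence $T_{\gbs,0}=O(m|\hH|)$ and $T_{\gbs,Q}=O(m^2|\hH|)$, and we recover Cohen and Shao's guarantees for the greedy baseline.

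\begin{corollary}
With GBS as the baseline, $\ir(\gbs)$ is IR and has label complexity at most $4Q^*(\pi,\bX)\ln(1/\pi_{\min})$. Under Assumption~\ref{asp}, $\gbs''_\varepsilon$ is SIR and exceeds this bound by at most $\varepsilon$. Both run in time $O(km^2|\hH|)$.
\end{corollary}

\section{Discussion}

The greedy algorithm's failure to be IR is already visible in the standard bad example for greedy set cover, once its heaviest column is given to a second agent. As $\delta\to0$, the first agent's cost in the collaboration tends to $n$, the largest value possible.

Like the original instance, ours uses exponentially small probabilities. This is unavoidable when the partner owns one point. Indeed, if agent 1 pays $O(1)$ alone, then $Q^*(\pi,\{X_1,X_2\})=O(1)$, so by \eqref{eq:das} a greedy cost of $\Omega(n)$ forces $\pi_{\min}=e^{-\Omega(n)}$. Our argument does not determine how much an agent can lose when the prior is uniform.

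\appendix

\section{Proofs of Lemma~\ref{lem:min} and Theorem~\ref{thm:opt}}\label{app:opt}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
Step 2 receives only true labels, so it is distributed as an ordinary run of $\cA$ and determines all the labels. An agent outside $S$ queries only in step 2 and pays $a_i\le b_i$ in expectation. An agent in $S$ queries only in step 1 and pays $b_i<a_i$. Stopping as soon as all labels are known can only lower these costs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For $\cA=\OPT$, optimality and Lemma~\ref{lem:min} give $\sum_i a_i\le\sum_i\min(a_i,b_i)$. Hence $a_i\le b_i=Q^*(\pi,\{X_i\})$ for every $i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

\begin{proof}
Take a grid with rows $1,2$ and columns $0,\ldots,n-1$, and give each cell of column $\ell$ the weight $2^\ell$. The points are the two rows $r_1,r_2$ and the columns $c_1,\ldots,c_{n-1}$; column $0$ is not a point. Agent 2 owns $c_{n-1}$, and agent 1 owns the other $n$ points.

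Each cell is a hypothesis, which labels a point $1$ exactly when that row or column contains the cell. One further hypothesis, $h_0$, labels every point $0$. Let $\pi(h_0)=1-\delta$, and divide the remaining probability among the cells in proportion to their weights.

Suppose the target is $h_0$. Then querying a row or column erases its cells from $V$. Since $h_0$ stays in $V$ and $\pi(h_0)\ge1/2$, the minimum in the score is always attained by the label $1$. So GBS picks an available row or column of largest remaining weight.

\emph{Agent 1 in the collaboration.}
Suppose that exactly the columns $0,\ldots,\ell$ remain, where $\ell\ge1$. This holds at the start with $\ell=n-1$. Then $c_\ell$ weighs $2^{\ell+1}$, each row weighs $2^{\ell+1}-1$, and every other column weighs at most $2^\ell$, so GBS erases $c_\ell$. It thus queries $c_{n-1},\ldots,c_1$ in turn. Each cell of column $0$ differs from $h_0$ only on its own row, so GBS then queries both rows. Agent 1 makes $n$ queries.

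\emph{Agent 1 alone.}
A full row weighs $2^n-1$, and each of her columns weighs at most $2^{n-1}<2^n-1$. So GBS erases one row, and then the other, which is still full. Only $h_0$ remains. Agent 1 makes $2$ queries.

The target is $h_0$ with probability $1-\delta$. On any other target, agent 1 makes between $0$ and $n$ queries. Her expected cost is therefore at least $(1-\delta)n$ in the collaboration and at most $2+\delta n$ alone.
\end{proof}

\section{Proof of Theorem~\ref{thm:ir}}\label{app:ir}

\begin{proof}
By Lemma~\ref{lem:min}, agent $i$ pays at most $b_i$, and the total is at most $\sum_ia_i=Q(\cA,\pi,\bX)$. Computing the $2k$ numbers $a_i,b_i$ and performing the at most $k$ runs of step 1 takes time $O(kT_{\cA,Q})$. Step 2 takes time $O(mT_{\cA,0})$.
\end{proof}

Without our convention that $T_{\cA,Q}$ covers one run, the time bound still holds in expectation, because step 1 makes $\sum_{i\in S}b_i\le\sum_ia_i\le m$ queries on average.

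\section{Proof of Theorem~\ref{thm:sir}}\label{app:sir}

\begin{proof}
\emph{SIR property.}
In $\cO_i$, each agent $j\ne i$ pays at most $b_j$ by Lemma~\ref{lem:min}. Agent $i$ makes the queries she would make alone, except for the free ones. Fix the coins of her run, and take $F$ from Assumption~\ref{asp}. When the target is in $F$, the hypotheses consistent with the known labels at a node of her query tree are exactly the members of $F$ that reach that node.

Suppose no target in $F$ gives her a free answer. Then whenever $F$ reaches an internal node, it reaches both children. By induction from the root, $F$ reaches every leaf. Every hypothesis ends at a leaf, and a leaf determines the labeling of $X_i$. So $F$ realizes every labeling of $X_i$ that $\hH$ does, contrary to the assumption.

Thus, for every choice of coins, some target saves her a query, and she pays at most $b_i-\pi_{\min}$ in $\cO_i$. All components of $\cA''_\varepsilon$ are IR and each $\cO_i$ has positive probability, so $\cA''_\varepsilon$ is SIR.

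\emph{Label complexity.}
By Theorem~\ref{thm:ir}, the first phase of $\cO_i$ costs at most $|X_{-i}|$ in expectation. The second phase pays only for points outside $X_{-i}$. So $\cO_i$ costs at most $m$, and the mixture adds at most $pm\le\varepsilon$ to the cost of $\ir(\cA)$.

\emph{Running time.}
After the first phase, listing the consistent hypotheses takes time $O(m|\hH|)$. Each of the at most $m$ later steps takes one step of $\cA$ and $O(|\hH|)$ time to check and update the list.
\end{proof}

\end{document}
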